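\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Sp}{\mathbb S^{n-1}}
\newcommand{\Hm}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Exceptional Orientations of the Constraints\\ in Nearly Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
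\maketitle

\begin{abstract}
The solution set of a nearly convex optimization problem in $\R^n$ need not be nearly convex. An orientation of the constraints is called exceptional if this failure occurs for some translations of the constraints and some right-hand sides of the $m$ functional constraints. Assuming only that each given function has a nearly convex set of unconstrained minimizers, we determine how large the set of exceptional orientations can be. It has Hausdorff codimension at least $1/2$ if $m=0$ or $n=2$, and Haar measure zero if $m=1$ or $n=3$. These bounds are sharp, and in all remaining cases the set can have interior points. The proofs rest on a Sard-type theorem for the segments along which a convex function is constant. Results on local solutions and on uniqueness in the associated convex problem are obtained as well.
\end{abstract}

\section{Introduction}\label{s1}

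\textit{Nearly convex sets} entered analysis through the work of Minty~\cite{Minty} and Rockafellar~\cite{R70} on domains and ranges of maximal monotone operators. Their calculus was developed by Bauschke et al.~\cite{BMW}, Moffat et al.~\cite{MMW}, and Nam et al.~\cite{NTY}. Minimization problems with nearly convex data have been treated in~\cite{BGW,BKW,LM} and, in a parametric minimax setting, in~\cite{Tuyen}.

Thieu and Yen~\cite{TY} compared each such problem with a closed convex one, called the associated convex problem. They found that the solution set of the original problem need not be nearly convex~\cite[Examples~3.1 and~3.2]{TY} and that a local solution need not be global~\cite[Example~3.5]{TY}. They left open which conditions make the solution set nearly convex~\cite[Question~2]{TY}.

In each of these examples, a boundary segment of the constraint set is exactly parallel to a segment on which the objective function is constant. This suggests a question that does not seem to have been raised: \textit{for how many orientations of the constraints can the solution set fail to be nearly convex?}

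This paper answers that question. Consider a problem in $\R^n$ with $k$ constraints, of which $m$ are functional. An orientation is an element of the group $G=SO(n)^k$, whose dimension we denote by $\nu$. Let $E\subset G$ consist of the orientations for which \textit{some} translations and \textit{some} right-hand sides give a solution set that is not nearly convex. Suppose that the given functions have nearly convex sets of unconstrained minimizers. Without any constraint qualification, we prove the following (Theorems~\ref{main} and~\ref{sharp}).
\begin{itemize}
\item If $m=0$ or $n=2$, then $\Hm^{\nu-1/2}(E)=0$, and $E$ can have Hausdorff dimension $\nu-\frac12$.
\item If $\min\{m+1,n-1\}=2$, then $E$ is Haar null, but it can have Hausdorff dimension $\nu$.
\item If $m\ge2$ and $n\ge4$, then $E$ can have nonempty interior.
\end{itemize}
The first two assertions give a generic sufficient condition of the kind asked for in~\cite[Question~2]{TY}. The perturbations here differ from the linear tilts of the objective function that are customary in genericity results (see, e.g.,~\cite{DL}).

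The closest earlier results belong to convex geometry. Ewald et al.~\cite{ELR} proved that the directions of the boundary segments of a convex body in $\R^n$ form a set of $\sigma$-finite $\Hm^{n-2}$-measure. Fu et al.~\cite[Theorem~A]{FPR} proved the corresponding statement, with Minkowski content, for pairs made of a direction and a normal. It is also known that, after almost every rotation, two convex bodies have no parallel segments in parallel supporting hyperplanes~\cite[Sect.~2.3]{Schneider}. These results handle one sublevel set at a time. That is not enough here, because the optimal value changes with the translations; see Example~\ref{quasi}. Boundary segments parallel to a fixed hyperplane were studied by Larman and Rogers~\cite{LR} and by Pavlica and Zaj\'{\i}\v{c}ek~\cite{PZ}, and we return to them in Sect.~\ref{bodies}. In one variable, the exponent $1/2$ is known from the Morse--Sard theorem for delta-convex curves~\cite{Pavlica}.

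Our main idea is to measure the pairs (normal, direction) with boxes having one side of length $\delta^2$ and all other sides of length $\delta$, like balls in the Heisenberg group. At this scaling, replacing one convex set by all the sublevel sets of a convex function costs half a dimension in $G$. The covering argument adapts the Macbeath region technique behind~\cite{ELR,FPR}. To reach the critical exponents, we compose the function with concave functions that remove almost all of its curvature across the levels. This step was suggested by the least concave utility functions of Debreu~\cite{Debreu}.

Section~\ref{s2} recalls the facts we need and formulates the question. The covering theorems are proved in Sect.~\ref{s3}. In Sect.~\ref{s4}, we apply them to optimization problems and show that the bounds are sharp. Section~\ref{s5} contains concluding remarks.

Throughout, $n\ge2$. The closure and the relative interior of $D\subset\R^n$ are written $\bar D$ and $\ri D$. The symbols $N(x;D)$ and $\partial g(x)$ stand for the normal cone and the subdifferential of convex analysis. We write $B(x,r)$ for an open ball, $\Sp$ for the unit sphere, $e_1,\dots,e_n$ for the standard basis, $\vol$ for Lebesgue measure, and $\Hm^s$ for Hausdorff measure. The group $G$ carries its Haar probability measure and the metric $\max_i\|\rho_i-\rho_i'\|$, so that $\Hm^\nu$ is a multiple of Haar measure. A function $h$ is \textit{supercoercive} if $h(x)/|x|\to\infty$ as $|x|\to\infty$. The letter $C$ denotes positive constants that may change from line to line.

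\section{Nearly Convex Problems with Movable Constraints}\label{s2}

\subsection{Nearly convex sets and functions}

\begin{definition} (See~\cite{BMW,NTY})
A set $\Omega\subset\R^n$ is \textit{nearly convex} if $K\subset\Omega\subset\bar K$ for some convex set $K$. An extended-real-valued function is \textit{nearly convex} if its epigraph is.
\end{definition}

\begin{proposition}\label{inter} {\rm (See~\cite[Lemma~2.7]{BMW} and~\cite[Corollary~4.8]{MMW})}
If $\Omega$ is nearly convex, then $\bar\Omega$ is convex and $\ri\Omega=\ri\bar\Omega$. If the relative interiors of finitely many nearly convex sets $\Omega_i$ have a common point, then $\bigcap\Omega_i$ is nearly convex, with relative interior $\bigcap\ri\Omega_i$ and closure $\bigcap\bar\Omega_i$.
\end{proposition}

\begin{proposition}\label{hull} {\rm (See~\cite[Theorem~1]{BGW} and~\cite[Proposition~3.1, Lemmas~3.2 and~3.4]{TY})}
Let $g$ be proper and nearly convex. Then $\dom g$ is nearly convex, and the lower semicontinuous hull $\bar g$ is proper and convex. Moreover, $\ri(\dom\bar g)=\ri(\dom g)$, and $\bar g=g$ on this set.
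\end{proposition}

Apply~\cite[Corollary~7.3.1 and Theorem~7.6]{R} to $\bar g$. It follows that $\inf g=\inf\bar g$ and that, for every real $t>\inf g$, the set $K=\{g\le t\}$ is nearly convex, with
\begin{equation}\label{level}
\bar K=\{\bar g\le t\},\qquad \ri K=\{x\in\ri(\dom g)\mid g(x)<t\}.
\end{equation}

\begin{proposition}\label{locglob} {\rm (See~\cite[Theorem~3.2]{TY})}
Let $f$ be proper and nearly convex, and let $D$ be nearly convex with $\ri D\cap\ri(\dom f)\neq\emptyset$. Then every local minimizer of $f$ on $D$ at which $f$ is finite is a global minimizer.
\end{proposition}

\subsection{The problem and the question}

Fix integers $k\ge1$ and $0\le m\le k$, proper nearly convex functions $f=g_0,g_1,\dots,g_m$ on $\R^n$, and nonempty nearly convex sets $\Omega_{m+1},\dots,\Omega_k\subset\R^n$. We always assume that
\begin{equation}\label{A}
\argmin g_i\ \text{ is nearly convex (possibly empty) for } i=0,\dots,m.
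\end{equation}
This is automatic for convex functions. It cannot be omitted, since the solution set is $\argmin f$ when the constraints are vacuous.

For $\rho=(\rho_1,\dots,\rho_k)\in G$, $a\in(\R^n)^k$, and $b\in\R^m$, consider the problem
\begin{equation}\label{P}
\min\{f(x)\mid x\in D\},\qquad D=\bigcap_{i=1}^k(a_i+\rho_iK_i),
\end{equation}
where $K_i=\{g_i\le b_i\}$ for $1\le i\le m$ and $K_i=\Omega_i$ for $i>m$. We put $\rho_0=\mathrm{Id}$ and $a_0=0$. The \textit{solution set} $\mathcal S(\rho,a,b)$ consists of the global minimizers at which $f$ is finite. A functional constraint whose right-hand side is kept fixed can be listed among the sets $\Omega_i$, so $m$ counts only the right-hand sides that vary.

\begin{definition}
An orientation $\rho\in G$ is \textit{exceptional} if $\mathcal S(\rho,a,b)$ is not nearly convex for some $a$ and $b$. The set of exceptional orientations is denoted by $E$.
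\end{definition}

\noindent\textbf{Question 1.} \textit{How large can the set $E$ be?}

\smallskip
In the first example below, $E$ is a single point. The second shows that convexity of the sublevel sets alone does not make $E$ small. In both, $n=2$, $k=1$, and $m=0$.

\begin{example} (Cf.~\cite[Example~3.1]{TY})
Let $f(x)=x_1$ and $\Omega_1=[0,1]^2\setminus(\{0\}\times[\frac14,\frac34])$. Unless $\rho=\mathrm{Id}$, the solution set is a vertex or an intact edge of the moved square. Hence $E=\{\mathrm{Id}\}$.
\end{example}

\begin{example}\label{quasi}
Let $f(x)=x_2/x_1$ for $1\le x_1\le2$, and $f(x)=+\infty$ otherwise. This function is not nearly convex, but its sublevel sets are closed and convex. Let $\Omega_1$ be a closed half-plane with one boundary point removed. For each $\theta\in\R$, we can move $\Omega_1$ onto $\{x_2\ge\theta x_1\}\setminus\{(\frac32,\frac32\theta)\}$. The solution set is then a segment without its midpoint. Thus $E$ contains an open half of $SO(2)$.
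\end{example}

\section{Flags of Convex Sets and Convex Functions}\label{s3}

\subsection{Flags and boxes}

A \textit{flag} is an element of $V=\{(u,d)\in\Sp\times\Sp\mid\ip ud=0\}$. Rotations act on $V$ by $\rho(u,d)=(\rho u,\rho d)$.

\begin{definition}
For a closed convex set $K$ and a proper lower semicontinuous convex function $g$, put
\begin{align*}
\Phi(K)&=\{(u,d)\in V\mid x\pm\sigma d\in K,\ u\in N(x;K)\ \text{ for some }x\text{ and some }\sigma>0\},\\
\Phi(g)&=\{(u,d)\in V\mid g(x\pm\sigma d)=g(x),\ \lambda u\in\partial g(x)\ \text{ for some }x\text{ and some }\sigma,\lambda>0\}.
\end{align*}
We call these flag sets of \textit{set type} and of \textit{function type}, respectively.
\end{definition}

\begin{definition}
The \textit{box} of size $\delta>0$ centered at $(u_0,d_0)\in V$ is
$$Q(u_0,d_0;\delta)=\{(u,d)\in V\mid |u-u_0|\le\delta,\ |d-d_0|\le\delta,\ |\ip{u_0}d|\le\delta^2\}.$$
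A set $X\subset V$ is \textit{$s$-thin} if, for some $C$ and all $\delta\in(0,1]$, it can be covered by at most $C\delta^{-s}$ boxes of size $\delta$. We denote by $\mu(X)$ the infimum of $\sum_l\delta_l^{n-1}$ over all countable coverings of $X$ by boxes of sizes $\delta_l$.
\end{definition}

Clearly, $\mu$ is countably subadditive.

\subsection{A covering lemma}

Let $\mathcal F$ be the class of convex functions $h\colon\R^n\to\R$ such that
$$\Delta(y,w):=h(y+w)+h(y-w)-2h(y)\le2|w|^2\qquad(y,w\in\R^n).$$
Each $h\in\mathcal F$ is continuously differentiable. Put $\beta(x,z)=h(x)-h(z)-\ip{\nabla h(z)}{x-z}$. This quantity is nonnegative and convex in $x$, and
\begin{gather}
\beta(y+w,z)=\beta(y,z)+\ip{\nabla h(y)-\nabla h(z)}w+\beta(y+w,y),\label{id1}\\
\beta(y+w,z)+\beta(y-w,z)=2\beta(y,z)+\Delta(y,w).\label{id2}
\end{gather}
In particular, $\beta(y+w,y)\le\Delta(y,w)$. Taking $w=\frac14(\nabla h(z)-\nabla h(y))$ in~\eqref{id1} gives
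\begin{equation}\label{grad}
|\nabla h(y)-\nabla h(z)|^2\le8\beta(y,z).
\end{equation}
For $\delta\in(0,1]$, define
$$M(y,\delta)=\{w\in\R^n\mid |w|\le1,\ \Delta(y,w)\le\delta^2\}.$$
This is a symmetric compact convex set containing $B(0,\delta/2)$. We call $y+\frac12M(y,\delta)$ a \textit{cell}. By~\eqref{id1} and~\eqref{id2}, for all $w\in M(y,\delta)$ and all $z$,
\begin{equation}\label{cell}
\beta(y+w,z)\le2\beta(y,z)+\delta^2,\qquad |\ip{\nabla h(y)-\nabla h(z)}w|\le\beta(y,z)+\delta^2.
\end{equation}

The first lemma is a version for functions of the engulfing property of Macbeath regions~\cite{ELR}.

\begin{lemma}\label{engulf}
Let $0<\delta\le\delta'\le1$. If the cells $y+\frac12M(y,\delta)$ and $y'+\frac12M(y',\delta')$ meet, then $M(y,\delta)\subset12M(y',\delta')$, and $\beta(y',z)\le4\beta(y,z)+3\delta'^2$ for all $z$.
\end{lemma}

\begin{proof}
Put $\varepsilon=\delta'^2$. Write a common point as $v=y+c/2=y'+c'/2$, with $c\in M(y,\delta)$ and $c'\in M(y',\delta')$. Let $w\in M(y,\delta)$. Since $v\pm w/2$ is the midpoint of $y+c$ and $y\pm w$, we have $\beta(v\pm w/2,y)\le\varepsilon$. So $\Delta(v,w/2)\le2\varepsilon$ by~\eqref{id2}. As $\Delta(v,\cdot)$ is convex and vanishes at $0$, this gives $\Delta(v,w/4)\le\varepsilon$.

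Next, $\beta(v,y')\le\varepsilon/2$, so~\eqref{id2} yields $\beta(v+w/4,y')+\beta(v-w/4,y')\le2\varepsilon$. From
$$y'\pm w/6=\tfrac23(v\pm w/4)+\tfrac13(y'-c')$$
we obtain $\Delta(y',w/6)\le\frac43\varepsilon+\frac23\varepsilon$. Hence $w/12\in M(y',\delta')$.

Finally,~\eqref{id1} and~\eqref{cell} give $\frac12(\beta(y',z)-\varepsilon)\le\beta(v,z)\le2\beta(y,z)+\varepsilon$, which implies the second assertion.
\end{proof}

\begin{lemma}\label{cover}
Let $h\in\mathcal F$, $R\ge1$, $X\subset V$, and let $O\subset\R^n$ be bounded and open. Suppose that to each $(u,d)\in X$ there are assigned points $y,z$ and a number $\delta\le1/(64R)$, an integer power of $2$, such that
\begin{itemize}
\item[\rm(a)] $\nabla h(z)=\lambda u$ with $\lambda\ge1/R$, and $\beta(y,z)\le\delta^2$;
\item[\rm(b)] $d/R\in M(y,\delta)$ and $y+\frac12M(y,\delta)\subset O$.
\end{itemize}
Put $\tau=\max\{\ip uw\mid w\in M(y,\delta)\}$. Then there are countably many of the assigned pairs $(\delta_l,\tau_l)$, repetitions being allowed, such that $X$ is covered by boxes of sizes $32R\delta_l$ and
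$$\sum_l\tau_l\delta_l^{n-2}\le C\vol(O),$$
where $C$ depends only on $n$ and $R$.
\end{lemma}

\begin{proof}
Go through the values of $\delta$ in decreasing order. At each value, select a maximal family of assigned cells that are disjoint from one another and from the cells selected earlier. Each such family is finite. Every assigned cell meets a selected cell whose $\delta$ is at least as large.

Fix a selected cell $y_*+\frac12M_*$, with flag $(u_*,d_*)$ and numbers $\delta_*,\tau_*$. Let $X_*$ consist of the flags of $X$ that have $\delta\le\delta_*$ and whose cells meet this one. For such a flag, Lemma~\ref{engulf} gives $d/(12R)\in M_*$ and $\beta(y_*,z)\le7\delta_*^2$. By~\eqref{grad} and~\eqref{cell},
$$|\lambda u-\nabla h(y_*)|\le8\delta_*,\qquad |\ip{\lambda u-\nabla h(y_*)}w|\le8\delta_*^2\quad(w\in M_*).$$
Let $(u,d),(u',d')\in X_*$. Since $|u-u'|\le2|\lambda u-\lambda'u'|/\lambda$ and $\lambda'\ip{u'}d=\ip{\lambda'u'-\lambda u}d$, we get
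\begin{equation}\label{close}
|u-u'|\le32R\delta_*=:r,\qquad |\ip{u'}d|\le192R^2\delta_*^2\le r^2.
\end{equation}
Choose a maximal family $(u^1,d^1),\dots,(u^p,d^p)$ in $X_*$ whose directions $d^i$ are more than $r$ apart. By~\eqref{close}, the $p$ boxes $Q(u^i,d^i;r)$ cover $X_*$.

To bound $p$, consider the points $sd^i/(24R)$ with $s\in\{\frac12,\frac12+r,\frac12+2r,\dots\}$ and $s\le1$. There are at least $p/(2r)$ of them, and they lie in $\frac12M_*$. The identity $|sd-s'd'|^2=(s-s')^2+ss'|d-d'|^2$ shows that their mutual distances are at least $2\delta_*/3$. By~\eqref{close}, they lie within $8R\delta_*^2\le\delta_*/8$ of the hyperplane $H=u_*^\perp$.

The balls of radius $\delta_*/4$ around these points are therefore disjoint and contained in $M_*$, and each meets $H$ in a disc of radius at least $\delta_*/8$. Hence $p\,\delta_*^{n-2}\le C\Hm^{n-1}(M_*\cap H)$. Since $M_*$ contains a cone of height $\tau_*$ over $M_*\cap H$,
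$$p\,\tau_*\delta_*^{n-2}\le C\vol(M_*).$$
The selected cells are disjoint subsets of $O$, so summing over them completes the proof.
\end{proof}

For $h\in\mathcal F$, put $F_h(z)=\{x\mid\beta(x,z)=0\}$. This set is convex, and for $z'\in F_h(z)$ one has $\nabla h(z')=\nabla h(z)$ and $\beta(\cdot,z')=\beta(\cdot,z)$. A set $Z$ is \textit{saturated} for $h$ if $F_h(z)\subset Z$ for all $z\in Z$. When $\nabla h\ne0$ on $Z$, define
$$X(h,Z,R)=\big\{(u,d)\in V\mid u=\nabla h(z)/|\nabla h(z)|\text{ and }z\pm d/R\in F_h(z)\text{ for some }z\in Z\big\}.$$
The next lemma shows that this set is small if $h$ has little curvature across its levels.

\begin{lemma}\label{flat}
Let $h\in\mathcal F$ be supercoercive, $L\ge1$, and $\eta>0$. Let $Z$ be a saturated Borel set with $\diam Z<L$, on which $1/L\le|\nabla h|\le L$. Suppose that for each $z\in Z$ there is a sequence $\{x_l\}$ with
\begin{equation}\label{flatseq}
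\beta(x_l,z)\to0,\qquad \beta(x_l,z)<\eta\ip{\nabla h(z)}{x_l-z}^2.
\end{equation}
Then $\mu(X(h,Z,L))\le C\sqrt\eta\,\vol(Z)$, where $C$ depends only on $n$ and $L$.
\end{lemma}

\begin{proof}
Let $O\supset Z$ be bounded and open. Take $(u,d)\in X(h,Z,L)$ and a corresponding $z\in Z$. By~\eqref{flatseq}, there are integer powers $\delta_l$ of $2$, tending to $0$, with
$$\beta(x_l,z)\le\delta_l^2\le4\eta\ip{\nabla h(z)}{x_l-z}^2.$$
As $\varepsilon\downarrow0$, the compact sets $\{\beta(\cdot,z)\le\varepsilon\}$ decrease to $F_h(z)\subset Z$. So we can fix $x=x_l$ and $\delta=\delta_l\le1/(128L)$ such that $\{\beta(\cdot,z)\le2\delta^2\}\subset O\cap B(z,L)$.

Put $y=(x+z)/2$. By convexity, $\beta(\cdot,z)\le\delta^2/2$ at $y$ and at $y\pm d/(2L)$. By~\eqref{id2}, both $d/(2L)$ and $(x-z)/(2L)$ belong to $M(y,\delta)$. By~\eqref{cell}, the cell $y+\frac12M(y,\delta)$ lies in $O$. Thus Lemma~\ref{cover} applies with $R=2L$, and
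$$\tau\ge\frac{|\ip{\nabla h(z)}{x-z}|}{2L^2}\ge\frac{\delta}{4L^2\sqrt\eta}.$$
It follows that $\mu(X(h,Z,L))\le C\sqrt\eta\,\vol(O)$. Now take the infimum over $O$.
\end{proof}

\subsection{The size of the flag sets}

Assertion~(a) below is a version of~\cite[Theorem~A]{FPR} for boxes. Assertion~(c) is the Sard-type theorem on which the critical cases depend.

\begin{theorem}\label{flags}
Let $K\subset\R^n$ be a closed convex set and $g$ a proper lower semicontinuous convex function on $\R^n$. Then
\begin{itemize}
\item[\rm(a)] $\Phi(K)$ is a countable union of $(n-2)$-thin sets;
\item[\rm(b)] $\Phi(g)$ is a countable union of $(n-1)$-thin sets;
\item[\rm(c)] $\mu(\Phi(g))=0$.
\end{itemize}
\end{theorem}

\begin{proof}
The Moreau envelope $h(z)=\min_x\{g(x)+\frac12|z-x|^2\}$ is convex and satisfies $\Delta(y,w)\le|w|^2$. If $p\in\partial g(x)$, then $h(x+p)=g(x)+\frac12|p|^2$ and $\nabla h(x+p)=p$ (see~\cite[Theorem~31.5]{R}).

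(a) We may assume that $K\neq\emptyset$. Let $h$ be the Moreau envelope of $\dist(\cdot,K)$. It equals $\dist(\cdot,K)-\frac12$ wherever the distance is at least $1$. For $R\in\N$, consider the flags of $\Phi(K)$ that arise with $|x|\le R$ and $\sigma=1/R$, and put $y=z=x+2u$. Then $\nabla h(z)=u$ and $\Delta(z,d/R)=\Delta(z,u)=0$. Lemma~\ref{cover} applies with $O=B(0,R+3)$, with the same arbitrarily small $\delta$ for all flags, and with $\tau=1$. So these flags form an $(n-2)$-thin set.

(b) By restricting $g$ to closed balls of integer radii, we may assume here and in~(c) that $\dom g$ is bounded. Its Moreau envelope $h$ is then supercoercive. If $g(x\pm\sigma d)=g(x)$, $\lambda u\in\partial g(x)$, and $\ip ud=0$, then $\lambda u\in\partial g(x\pm\sigma d)$. Hence $z=x+\lambda u$ satisfies $\nabla h(z)=\lambda u$ and $z\pm\sigma d\in F_h(z)$. Therefore
$$\Phi(g)\subset\bigcup_{R\in\N}X(h,Z_R,R),\qquad Z_R:=\{z\mid1/R\le|\nabla h(z)|\le R\}.$$
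The set $Z_R$ is compact and saturated. Apply Lemma~\ref{cover} with $y=z$, $O=Z_R+B(0,1)$, and the same $\delta$ for all flags. Since $\tau\ge\delta/2$, the set $X(h,Z_R,R)$ is $(n-1)$-thin.

(c) Fix $R\in\N$ and $\eta>0$, and put $L=2R+\diam Z_R$. For $z\in Z_R$ and $r>0$, define
$$\kappa_r(z)=\inf\Big\{\frac{\beta(x,z)}{|t|\min\{|t|,r\}}\ \Big|\ x\in\R^n,\ t:=h(x)-h(z)\ne0\Big\},\qquad \kappa(z)=\lim_{r\downarrow0}\kappa_r(z).$$
The functions $\kappa_r$ are upper semicontinuous and increase as $r\downarrow0$, so $\kappa$ is Borel. Letting $x$ tend to $z$ in the direction of $\nabla h(z)$ shows that $\kappa\le R^2$.

\smallskip
\textsc{Claim 1.} \textit{Each $\kappa_r$ is constant on $F_h(z)$, and so is $h$ if $\kappa(z)>0$. If $\kappa(z)<c$, then there are points $x_l$ such that $t_l:=h(x_l)-h(z)$ satisfies}
\begin{equation}\label{seq}
t_l\to0,\qquad\beta(x_l,z)<c\,t_l^2,\qquad t_l^2\le4\ip{\nabla h(z)}{x_l-z}^2.
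\end{equation}

Indeed, $\ip{\nabla h(z)}{x_l-z}=t_l-\beta(x_l,z)$, so for large $l$ the third relation follows from the first two. The function $h$ is affine on the convex set $F_h(z)$. If it is not constant there, then each point of $F_h(z)$ is a limit of points of $F_h(z)$ at which $h$ has a different value. In that case $\kappa_r=0$ on $F_h(z)$, and the claim holds.

If $h$ is constant on $F_h(z)$, then so is $\kappa_r$, by its definition. Choose $x_l$ with $\beta(x_l,z)<c|t_l|\min\{|t_l|,1/l\}$. By supercoercivity, $\beta(x,z)/|h(x)-h(z)|\to1$ as $|x|\to\infty$. Hence $\{x_l\}$ is bounded and $\beta(x_l,z)\to0$. All cluster points of $\{x_l\}$ thus lie in $F_h(z)$, so $t_l\to0$. The claim is proved.

\smallskip
By Claim~1 and Lemma~\ref{flat}, the set $Z=\{z\in Z_R\mid\kappa(z)<\eta\}$ satisfies
\begin{equation}\label{piece}
\mu(X(h,Z,R))\le C\sqrt\eta\,\vol(Z),\qquad C=C(n,L).
\end{equation}
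The rest of $Z_R$ is covered by the countably many sets
\begin{equation}\label{pieces}
\{z\in Z_R\mid c<\kappa_r(z),\ \kappa(z)<c+\eta,\ h(z)\in J\}.
\end{equation}
Here $c,r>0$ are rational, and $J$ is an open interval with rational endpoints whose length $\gamma$ satisfies $2\gamma\le r$ and $2c\gamma(c+\eta)\le\eta$. These sets are Borel, and they are saturated by Claim~1.

\smallskip
\textsc{Claim 2.} \textit{The estimate~\eqref{piece} holds for every saturated Borel subset $Z$ of a set~\eqref{pieces}.}

\smallskip
To see this, let $\psi\colon\R\to\R$ be a $C^1$ function whose derivative equals $1+2c\gamma$ to the left of $J$, has slope $-2c$ on $J$, and equals $1$ to the right of $J$. Then $\psi$ is concave and $1\le\psi'\le2$. Let $\hat h$ be the greatest convex minorant of $\psi\circ h$. It majorizes $h$ up to an additive constant, so it is finite and supercoercive.

By the concavity of $\psi$, the second differences of $\psi\circ h$ are at most $\psi'(h(y))\Delta(y,w)\le2|w|^2$. So, for each $w$, the convex function $y\mapsto\frac12(\hat h(y+w)+\hat h(y-w))-|w|^2$ minorizes $\psi\circ h$, and hence minorizes $\hat h$. This means that $\hat h\in\mathcal F$.

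Fix $z\in Z$. Put $s=h(z)$ and $A(x)=\psi(s)+\psi'(s)\ip{\nabla h(z)}{x-z}$. With $t=h(x)-s$, we have
\begin{equation}\label{omega}
\psi(h(x))-A(x)=\psi'(s)\beta(x,z)-\omega(t),\qquad\omega(t):=\psi(s)+\psi'(s)t-\psi(s+t).
\end{equation}
Here $\omega(t)\le\min\{ct^2,2c\gamma|t|\}\le c|t|\min\{|t|,r\}$ for all $t$, and $\omega(t)=ct^2$ when $s+t\in J$. As $\kappa_r(z)>c$, the difference in~\eqref{omega} is positive for $t\ne0$. Since $t=0$ on $F_h(z)$, it follows that $\psi\circ h\ge A$, with equality exactly on $F_h(z)$. Consequently,
$$A\le\hat h\le\psi\circ h,\qquad\nabla\hat h(z)=\psi'(s)\nabla h(z),\qquad F_h(z)\subset F_{\hat h}(z).$$

For each $\varepsilon>0$, supercoercivity and compactness provide $\alpha>0$ such that $\psi\circ h\ge A+\alpha(\dist(\cdot,F_h(z))-\varepsilon)$. The right-hand side is convex, so it minorizes $\hat h$. Hence $F_{\hat h}(z)=F_h(z)$. We conclude that $Z$ is saturated for $\hat h$, that $1/L\le|\nabla\hat h|\le L$ on $Z$, and that $X(h,Z,R)\subset X(\hat h,Z,L)$.

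Now take the points $x_l$ from Claim~1, with $c+\eta$ in place of $c$. For large $l$,~\eqref{seq} and~\eqref{omega} give
$$\hat h(x_l)-A(x_l)<\big[(1+2c\gamma)(c+\eta)-c\big]t_l^2\le2\eta t_l^2\le8\eta\ip{\nabla\hat h(z)}{x_l-z}^2.$$
So Lemma~\ref{flat} applies to $\hat h$, with $8\eta$ in place of $\eta$. This proves Claim~2.

\smallskip
By taking successive differences, we split $Z_R$ into countably many disjoint saturated Borel sets, each satisfying~\eqref{piece}. Thus $\mu(X(h,Z_R,R))\le C\sqrt\eta\,\vol(Z_R)$. Letting $\eta\downarrow0$ yields~(c).
\end{proof}

\subsection{Dependent flags}

We call flags $(u_i,d_i)$, $i\in I$, \textit{dependent} if all the $d_i$ are equal and the $u_i$ are linearly dependent. Let $I\subset\{0,\dots,k\}$ have $q\ge2$ elements. For sets $X_i\subset V$, $i\in I$, put
$$Y\big((X_i)\big)=\{\rho\in G\mid\text{there are dependent flags }(u_i,d)\in\rho_iX_i,\ i\in I\}.$$

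\begin{lemma}\label{prob}
If $Q_i$, $i\in I$, are boxes of size $\delta\le1$, then $Y((Q_i))$ can be covered by at most $C\delta^{q(n-2)+2-2\nu}$ balls of radius $\delta^2$, where $C$ depends only on $n$ and $k$.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is small. We first show that the Haar measure of $Y((Q_i))$ is at most $C\delta^{q(n-2)+2}$. Dependence is invariant under a common rotation. So we may treat all the $\rho_i$, $i\in I$, as independent uniform rotations, even when $0\in I$. Relabel $I$ as $\{1,\dots,q\}$, and let $(v_i,w_i)$ be the center of $\rho_iQ_i$.

Suppose that $(u_i,d)\in\rho_iQ_i$ and $\sum\alpha_iu_i=0$ with $\alpha\ne0$. At the cost of a factor $q!$, we may assume that $|\alpha_1|\ge|\alpha_2|\ge\dots\ge|\alpha_q|$. Normalize $\alpha_2=1$, so that $1\le|\alpha_1|\le q$. For $i\ge3$, round $\alpha_i$ toward zero to a multiple $\alpha_i'$ of $\delta$, and put $s=v_2+\sum_{i\ge3}\alpha_i'v_i$. Then $|\alpha_1v_1+s|\le3q\delta$. Hence $|s|\ge\frac12$, and for one choice of sign the vector $\zeta=v_1\pm s/|s|$ satisfies $|\zeta|\le C\delta$. Since $|\ip{v_i}d|\le\delta^2$ for all $i$, we also have $|\ip\zeta d|\le C\delta^2$. Using $|w_i-d|\le\delta$, we obtain
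\begin{equation}\label{events}
|\zeta|\le C\delta,\qquad|\ip\zeta{w_2}|\le C\delta^2,\qquad|\ip{v_1}{w_2}|\le\tfrac12,\qquad|w_i-w_2|\le2\delta\quad(i\in I).
\end{equation}

There are at most $C\delta^{-(q-2)}$ choices of the $\alpha_i'$ and the sign. Fix one of them. The conditions on $w_3,\dots,w_q$ hold with probability at most $C\delta^{(q-2)(n-1)}$. Given $\rho_2,\dots,\rho_q$, the first three conditions confine $v_1$ to a cap of radius $C\delta$ and to a slab of width $C\delta^2$ that is uniformly transversal to the sphere. This has probability at most $C\delta^n$. Given also $v_1$, the condition on $w_1$ has probability at most $C\delta^{n-2}$. Indeed, this is trivial for $n=2$, and for $n\ge3$ the vector $w_1$ is uniform on the unit sphere of $v_1^\perp$. The measure bound follows, because
$$-(q-2)+(q-2)(n-1)+n+(n-2)=q(n-2)+2.$$

The $\delta^2$-neighborhood of $Y((Q_i))$ lies in the analogous set for the concentric boxes of size $2\delta$. It therefore obeys the same bound. Balls of radius $\varepsilon$ in $G$ have measure comparable to $\varepsilon^\nu$, so a maximal $\delta^2$-separated subset of $Y((Q_i))$ has at most $C\delta^{q(n-2)+2-2\nu}$ points.
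\end{proof}

\begin{theorem}\label{incidence}
Let $\Phi_i$, $i\in I$, be flag sets, of which $j$ are of function type and the others of set type. If $j=0$, then $Y((\Phi_i))$ has $\sigma$-finite $\Hm^{\nu-1}$-measure. If $j\ge1$, then $\Hm^{\nu-1+j/2}\big(Y((\Phi_i))\big)=0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{flags}(a) and~(b), we may replace each $\Phi_i$ by one of its countably many thin pieces. If $j=0$, then $C\delta^{-q(n-2)}$ tuples of boxes of size $\delta$ are needed. By Lemma~\ref{prob}, the set is covered by $C(\delta^2)^{-(\nu-1)}$ balls of radius $\delta^2$, as required.

Let $j\ge1$ and $0<\varepsilon<1$. By Theorem~\ref{flags}(c), we can cover one set of function type by boxes of sizes $\delta_l$ with $\sum\delta_l^{n-1}<\varepsilon$. For each $l$, cover the other $q-1$ sets by boxes of size $\delta_l$. This gives at most $C\delta_l^{-(q-1)(n-2)-(j-1)}$ tuples, and hence at most $C\delta_l^{n+1-j-2\nu}$ balls of radius $\delta_l^2$. Finally,
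$$\sum_l\delta_l^{n+1-j-2\nu}(\delta_l^2)^{\nu-1+j/2}=\sum_l\delta_l^{n-1}<\varepsilon.$$
Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\section{Exceptional Orientations}\label{s4}

\subsection{Upper bounds}

We attach to each index $i$ a list $\mathcal L_i$ of flag sets:
$$\mathcal L_i=\big\{\Phi(\bar g_i),\ \Phi(\overline{\dom g_i}),\ \Phi(\overline{\argmin g_i})\big\}\quad(0\le i\le m),\qquad\mathcal L_i=\{\Phi(\bar\Omega_i)\}\quad(i>m).$$
Let $Y_j$ be the union of the sets $Y((\Phi_i)_{i\in I})$ over all $I$ with $|I|\ge2$ and all choices $\Phi_i\in\mathcal L_i$ in which at most $j$ sets are of function type. This union is finite. By Theorem~\ref{incidence},
\begin{equation}\label{Yj}
Y_0\text{ has $\sigma$-finite $\Hm^{\nu-1}$-measure},\qquad\Hm^{\nu-1+j/2}(Y_j)=0\quad(j\ge1).
\end{equation}

For $i>m$, the only set we call \textit{admissible} is $K_i=\Omega_i$. For $i\le m$, the admissible sets $K_i$ are $\dom g_i$ and the nonempty sublevel sets of $g_i$. All of them are nearly convex, by Proposition~\ref{hull},~\eqref{level}, and~\eqref{A}. A sublevel set $\{g_i\le t\}$ with $t>\inf g_i$ is called \textit{high}. For every other admissible set, $\Phi(\bar K_i)$ belongs to $\mathcal L_i$.

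\begin{lemma}\label{sep}
Let $I_0\subset\{0,\dots,k\}$ be nonempty, and let $D_i=a_i+\rho_iK_i$, $i\in I_0$, with $K_i$ admissible. Suppose that $\bigcap\ri D_i=\emptyset$ and that $x\pm\sigma d\in\bigcap\bar D_i$, where $\sigma>0$ and $|d|=1$. Then there are $I\subset I_0$ with $2\le|I|\le n$, sets $\Phi_i\in\mathcal L_i$, and flags $(u_i,d)\in\rho_i\Phi_i$, $i\in I$, such that the $u_i$ form a minimal linearly dependent family. If $\Phi(\bar K_i)$ is one of the sets of set type in $\mathcal L_i$, one can take $\Phi_i=\Phi(\bar K_i)$.
\end{lemma}

\begin{proof}
The relative interior of $\prod\bar D_i$ misses the diagonal of $(\R^n)^{I_0}$. By separation~\cite[Theorem~11.3]{R}, there are vectors $v_i$, not all zero, with $\sum\ip{v_i}{y_i}\le\ip{\sum v_i}y$ for all $y_i\in\bar D_i$ and $y\in\R^n$. Hence $\sum v_i=0$ and $v_i\in N(x;\bar D_i)\subset d^\perp$. Normalize the nonzero $v_i$ and take a minimal dependent subfamily $\{u_i\mid i\in I\}$. Then $2\le|I|\le n$ and $(u_i,d)\in\rho_i\Phi(\bar K_i)$.

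It remains to check that $\Phi(\bar K)\subset\Phi(\bar g)\cup\Phi(\overline{\dom g})$ when $K=\{g\le t\}$ is high. Let $(u,d')\in\Phi(\bar K)$, with $z\pm\sigma'd'\in\bar K$ and $u\in N(z;\bar K)$. By~\eqref{level} and the Kuhn--Tucker theorem~\cite[Theorem~28.2]{R}, there is $\lambda\ge0$ such that
$$\ip u{y-z}\le\lambda(\bar g(y)-t)\qquad(y\in\dom\bar g).$$
If $\lambda=0$, then $u\in N(z;\overline{\dom g})$. If $\lambda>0$, then $\bar g=t$ at $z$ and at $z\pm\sigma'd'$, and $u/\lambda\in\partial\bar g(z)$.
\end{proof}

\begin{theorem}\label{main} {\rm\textbf{(Size of the exceptional set)}}
Let $j=\min\{m+1,n-1\}$. Then $E\subset Y_j$, and so $\Hm^{\nu-1+j/2}(E)=0$. In particular, $\Hm^{\nu-1/2}(E)=0$ if $m=0$ or $n=2$, and $E$ has Haar measure zero if $m\le1$ or $n\le3$.
\end{theorem}

\begin{proof}
Suppose that $\mathcal S=\mathcal S(\rho,a,b)$ is not nearly convex. Then it has at least two points. Let $b_0$ be the optimal value, and put $K_0=\{f\le b_0\}$ and $D_i=a_i+\rho_iK_i$. All the $K_i$ are admissible, and $\mathcal S=\bigcap_{i=0}^kD_i$. By Proposition~\ref{inter}, $\bigcap_{i=0}^k\ri D_i=\emptyset$.

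The convex set $A=\bigcap_{i=0}^k\bar D_i$ contains a nondegenerate segment $[x-\sigma d,x+\sigma d]$ with $|d|=1$. Take $I$, $\Phi_i$, and $u_i$ from Lemma~\ref{sep}. At most $m+1$ of the $\Phi_i$ are of function type. So $\rho\in Y_j$, except possibly when $|I|=n$ and all the $\Phi_i$ are of function type. Assume that this is the case. Then $j=n-1$, and any $n-1$ of the $u_i$ span $d^\perp$.

Put $\Lambda_i=\dom g_i$ if $K_i$ is high, and $\Lambda_i=K_i$ otherwise. Let $\Lambda_i'=a_i+\rho_i\bar\Lambda_i$. By Propositions~\ref{inter} and~\ref{hull} and by~\eqref{level},
$$A\subset\Lambda_i',\qquad A\cap\ri\Lambda_i'\subset D_i\qquad(i=0,\dots,k).$$
If $A$ met every set $\ri\Lambda_i'$, then $\ri A\subset\ri\Lambda_i'$ for all $i$, by~\cite[Corollary~6.5.2]{R}. This would give $\ri A\subset\mathcal S\subset A$, and $\mathcal S$ would be nearly convex. Hence $A$ lies in the relative boundary of $\Lambda_{i_*}'$ for some $i_*$.

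Let $u_*$ be a unit normal to $\Lambda'_{i_*}$ at $x$. Then $(u_*,d)\in\rho_{i_*}\Phi(\bar\Lambda_{i_*})$, and $\Phi(\bar\Lambda_{i_*})\in\mathcal L_{i_*}$ is of set type. This flag, together with $n-1$ of the flags $(u_i,d)$, $i\in I\setminus\{i_*\}$, forms a dependent family. Thus $\rho\in Y_{n-1}$, and~\eqref{Yj} completes the proof.
\end{proof}

The sets $Y_j$ also control local solutions and the \textit{associated convex problem} $\min\{\bar f(x)\mid x\in\bar D\}$ of~\cite{TY}.

\begin{theorem}\label{assoc} {\rm\textbf{(Local solutions and the associated convex problem)}}
The following assertions hold for all $a$ and $b$.
\begin{itemize}
\item[\rm(a)] If $\rho\notin Y_m$, then $D$ is nearly convex, and every local solution of~\eqref{P} at which $f$ is finite is global.
\item[\rm(b)] If $\rho\notin Y_{m+1}$ and the optimal value $\bar v$ of the associated convex problem satisfies $\inf f<\bar v<+\infty$, then that problem has at most one solution.
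\end{itemize}
By~\eqref{Yj}, assertion {\rm(a)} applies to almost every $\rho$ if $m\le2$, and {\rm(b)} does if $m\le1$.
\end{theorem}

\begin{proof}
(a) We may assume that $D$ has two points. Since $\rho\notin Y_m$, Lemma~\ref{sep} with $I_0=\{1,\dots,k\}$ shows that $\bigcap_{i\ge1}\ri D_i\ne\emptyset$. So $D$ is nearly convex, and $\ri D=\bigcap_{i\ge1}\ri D_i$. If $D\cap\dom f$ has at most one point, the assertion about local solutions is trivial. Otherwise, the same argument with $K_0=\dom f$ added gives $\ri D\cap\ri(\dom f)\ne\emptyset$, and Proposition~\ref{locglob} applies.

(b) Put $K_0=\{f\le\bar v\}$. By~\eqref{level}, every solution lies in $\bigcap_{i\ge0}\bar D_i$, while $\ri K_0$ misses $D$. If there were two solutions, Lemma~\ref{sep} would give $\rho\in Y_{m+1}$.
\end{proof}

\subsection{Sharpness}

The \textit{gaps} of a compact set $T\subset\R$ are the bounded components of its complement. We call a nonempty compact set \textit{sparse} if it is Lebesgue null and the square roots of the lengths of its gaps have a finite sum. This condition comes from the description of sets of critical values by Bates and Norton~\cite{BN}.

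\begin{lemma}\label{planar}
For every sparse set $T$, there are a convex function $\varphi\colon\R^2\to\R$, a number $\sigma>0$, and a bounded function $s\colon T\to[1,\infty)$ such that, for each $\theta\in T$,
\begin{equation}\label{phi}
\varphi(x)\ge s(\theta)(x_2-\theta x_1)-\tfrac12s(\theta)^2\qquad(x\in\R^2),
\end{equation}
with equality whenever $x_2-\theta x_1=s(\theta)$ and $|x_1|\le\sigma$.
\end{lemma}

\begin{proof}
Let $s(\theta)-1$ be the sum of the square roots of the lengths of the gaps to the left of $\theta$. Since $T$ is null, $|\theta-\theta'|\le(s(\theta)-s(\theta'))^2$. Define $\varphi$ as the supremum over $\theta\in T$ of the right-hand side of~\eqref{phi}, and put $\sigma=1/(2\sup s)$. At a point of the segment belonging to $\theta$, the affine function belonging to $\theta'$ equals
$$\tfrac12s(\theta)^2-\tfrac12\big(s(\theta)-s(\theta')\big)^2+s(\theta')(\theta-\theta')x_1.$$
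This is at most $\frac12s(\theta)^2$, as required.
\end{proof}

\begin{lemma}\label{cantor}
Let $r>0$ and $j\in\{1,2,3\}$. There are sparse sets $T_0,\dots,T_{j-1}\subset[0,r]$ whose product $T$ has the following property with respect to the $C^1$ functions $\Theta\colon[0,r]^j\to\R$ with all partial derivatives in $[\frac45,\frac65]$.
\begin{itemize}
\item[\rm(a)] If $j\le2$, then $T$ carries a probability measure $P$ such that $P(\Theta^{-1}(J))\le C_\alpha|J|^\alpha$ for every $\alpha\in(0,j/2)$ and every interval $J$. Neither $P$ nor $C_\alpha$ depends on $\Theta$.
\item[\rm(b)] If $j=3$, then $\Theta(T)$ is the nondegenerate interval $[\Theta(0),\Theta(\max T_0,\max T_1,\max T_2)]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $r_l=r/(4^l\,l!)$ for $l\ge1$. For $i=0,1$, let $T_i$ consist of the sums $\sum c_lr_l$, taken over $l\equiv i\pmod2$, with digits $c_l\in\{0,\dots,l-1\}$. Only $T_0$ is used when $j=1$. Note that $\sum_{l'>l}(l'-1)r_{l'}\le r_l/3$.

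For $l\equiv i\pmod 2$, the set $T_i$ is covered by $l!!$ intervals of length $r_l/3$. The $l$th digit creates fewer than $l!!$ gaps, each of length at most $r_l$. Since $(l!!)^2\le l\cdot l!$, we have $l!!\sqrt{r_l}\le2^{-l}\sqrt{rl}$. So $T_i$ is sparse.

Let $P$ make the digits independent and uniform. If two digit sequences first differ at $l$, then the corresponding values of $\Theta$ differ by at least $\frac45r_l-\frac65\cdot\frac13r_l=\frac25r_l$. Thus $\frac25r_{l+1}\le|J|<\frac25r_l$ implies $P(\Theta^{-1}(J))\le1/n_l$, where $n_l$ is the number of digit strings up to the index $l$. As $\log n_l/\log(1/r_{l+1})\to j/2$, assertion~(a) follows.

(b) Put $r_l=\frac r2(\frac35)^l$ for $l\ge1$. Let $T_i$ consist of the sums $\sum c_lr_l$, taken over $l\equiv i\pmod3$, with $c_l\in\{0,1\}$. Each $T_i$ is self-similar, with two pieces and ratio $(\frac35)^3<\frac14$. So it is sparse.

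Regard $\Theta$ as a function of the digit sequence. For a word $w$ of length $l-1$, put $J_w=[\Theta(w000\ldots),\Theta(w111\ldots)]$. Since $\sum_{l'>l}r_{l'}=\frac32r_l$,
$$\Theta(w0111\ldots)-\Theta(w000\ldots)\ge\tfrac65r_l\ge\Theta(w1000\ldots)-\Theta(w000\ldots).$$
Hence $J_w=J_{w0}\cup J_{w1}$. The lengths of these intervals tend to zero as $l\to\infty$, which proves~(b).
\end{proof}

\begin{theorem}\label{sharp} {\rm\textbf{(Sharpness of the bounds)}}
Let $k>m$ and $j=\min\{m+1,n-1\}$. There are finite convex functions $f,g_1,\dots,g_m$ and nearly convex sets $\Omega_{m+1},\dots,\Omega_k$ for which $E$ has Hausdorff dimension $\nu-1+j/2$ if $j\le2$, and nonempty interior if $j\ge3$.
\end{theorem}

\begin{proof}
Replace $j$ by $\min\{j,3\}$. Superfluous constraints can be taken to be $g_i=0$ or $\Omega_i=\R^n$, each of which multiplies both $E$ and $G$ by a factor $SO(n)$. So we may assume that $m=j-1$, $k=j$, and $n\ge j+1$.

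Let $\pi$ be the orthogonal projection onto $W=\operatorname{span}\{e_1,\dots,e_{j+1}\}$. Let $T_0,\dots,T_{j-1}$ be sparse sets, to be chosen later, and let $\varphi_i$ and $s_i(\cdot)$ be given by Lemma~\ref{planar}. Define
$$f(x)=\varphi_0(x_1,x_2)+\tfrac12|x-\pi x|^2,\qquad g_i(x)=\varphi_i(x_1,x_2)\quad(1\le i<j),\qquad\Omega_j=\{x\mid x_2\le0\}\setminus\{0\}.$$
For $\rho\in G$ and $\theta=(\theta_0,\dots,\theta_{j-1})$, put $p_i=\rho_i(e_2-\theta_ie_1)$ for $0\le i<j$, and $p_j=\rho_je_2$.

\smallskip
\textsc{Claim.} \textit{Suppose that $\theta\in\prod T_i$, that $\pi p_1,\dots,\pi p_j$ are linearly independent, and that $\sum_{i=0}^j\lambda_i\pi p_i=0$ with all $\lambda_i>0$. Then $\rho\in E$.}

\smallskip
Indeed, write $s_i=s_i(\theta_i)$ and scale the $\lambda_i$ so that $\lambda_0=s_0$. Put $y=-\sum_{i=0}^j\lambda_ip_i\in W^\perp$ and $\bar x=s_0e_2+y$. Choose $a_j=\bar x$ and, for $1\le i<j$, choose $a_i=\bar x-s_i\rho_ie_2$ and $b_i=\frac12s_i^2$. By~\eqref{phi} and the definition of $\Omega_j$, every feasible point $\bar x+v$ satisfies $v\ne0$ and $\ip{p_i}v\le0$ for $i=1,\dots,j$. Also by~\eqref{phi},
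$$f(\bar x+v)\ge f(\bar x)-\sum_{i=1}^j\lambda_i\ip{p_i}v+\tfrac12|v-\pi v|^2.$$
So $f(\bar x+v)\ge f(\bar x)$, and equality forces $v\in\R d$, where $d\in W$ is a unit vector orthogonal to all the $p_i$. Conversely, by the equality case of~\eqref{phi}, the point $\bar x+td$ is feasible and has value $f(\bar x)$ for all small $t\ne0$. Thus the solution set is a nonconvex subset of a line, and such a set is not nearly convex. The claim is proved.

\smallskip
Choose unit vectors $w_0=e_2,w_1,\dots,w_j$ that have sum zero and span $W\cap e_1^\perp$. Choose $\rho^*\in G$ with $\rho_i^*e_2=w_i$ for $1\le i\le j$ and $\rho_i^*e_1=e_1$ for $1\le i<j$. This is possible because the last requirement occurs only when $n\ge3$. Let $R_t$ be the rotation in the plane of $w_j$ and $e_1$ with $R_tw_j=(\cos t)w_j+(\sin t)e_1$. For a suitable small smooth hypersurface $\Sigma\subset G$ through $\rho^*$, the map
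$$(t,\xi)\mapsto(\xi_1,\dots,\xi_{j-1},R_t\xi_j),\qquad\xi\in\Sigma,$$
gives local coordinates on $G$ near $\rho^*$.

Let $\Gamma(\theta,t,\xi)=\det(\pi p_0,\dots,\pi p_j)$, computed in $W$. Adding the other columns to the first one, we find
$$\Gamma(\theta,t,\rho^*)=\Big(t-\sum_i\theta_i\Big)\det(e_1,w_1,\dots,w_j)+O(t^2+|\theta|^2),$$
and the determinant on the right is nonzero. So, near $(0,0,\rho^*)$, the equation $\Gamma=0$ defines a smooth function $t=\Theta(\theta,\xi)$ with $\partial\Theta/\partial\theta_i=1$ at $(0,\rho^*)$.

Take $r$ and $\Sigma$ so small that these derivatives lie in $[\frac45,\frac65]$ on $[0,r]^j\times\Sigma$. By continuity, we can also ensure that, at $t=\Theta(\theta,\xi)$, the vectors $\pi p_1,\dots,\pi p_j$ are independent and $-\pi p_0$ is a combination of them with positive coefficients. Now take the sets $T_i$ from Lemma~\ref{cantor}. By the claim,
$$E\supset\{(\Theta(\theta,\xi),\xi)\mid\theta\in T,\ \xi\in\Sigma\}.$$

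If $j=3$, this set has interior points, by Lemma~\ref{cantor}(b) and the continuity of $\Theta$. If $j\le2$, it carries the image of the product of $P$ and the surface measure of $\Sigma$. For every $\alpha\in(0,j/2)$, this image gives mass at most $C\varepsilon^{\nu-1+\alpha}$ to each ball of radius $\varepsilon$. By the mass distribution principle, $E$ has dimension at least $\nu-1+j/2$. Theorem~\ref{main} gives the reverse inequality.
\end{proof}

\subsection{A consequence for convex bodies}\label{bodies}

Call a segment or a hyperplane in $\R^n\times\R$ \textit{horizontal} if it is parallel to $\R^n\times\{0\}$. For a convex body $K\subset\R^n\times\R$, let $U(K)\subset\Sp$ be the set of directions of the horizontal boundary segments that lie in no horizontal supporting hyperplane. Larman and Rogers~\cite{LR} showed that $\Hm^{n-1}(U(K))=0$. Theorem~\ref{flags} gives the optimal exponent. No novelty is claimed for $n=2$, in view of~\cite{PZ,Pavlica}; see also~\cite{PZ} for boundary balls parallel to a fixed subspace.

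\begin{corollary}
One has $\Hm^{n-3/2}(U(K))=0$, and $U(K)$ can have Hausdorff dimension $n-\frac32$.
\end{corollary}

\begin{proof}
For $v\in\mathbb Q^n$, the function $g_v(x)=\inf\{t\mid(x+tv,t)\in K\}$ is proper, lower semicontinuous, and convex. A segment with direction $d$, as in the definition of $U(K)$, lies in a supporting hyperplane with outer normal $(p,c)$, where $p\ne0$. Choose $v$ with $c':=c+\ip pv<0$. If $(x,t)$ runs over the segment, then $g_v(x-tv)=t$ and $p/|c'|\in\partial g_v(x-tv)$. Hence $(p/|p|,d)\in\Phi(g_v)$.

The directions occurring in a box of size $\delta\le1$ can be covered by $C\delta^{-(n-2)}$ balls of radius $\delta^2$. Since $\delta^{-(n-2)}(\delta^2)^{n-3/2}=\delta^{n-1}$, the first assertion follows from Theorem~\ref{flags}(c).

For the second, take the set $T_0$ from Lemma~\ref{cantor}(a) with $j=1$, which has dimension at least $\frac12$, and the corresponding function $\varphi$ from Lemma~\ref{planar}. Let $K$ be the intersection of a large closed ball with the epigraph of $x\mapsto\varphi(x_1,x_2)$, $x\in\R^n$. Then $U(K)$ contains every $d\in\Sp$ with $d_2=\theta d_1$ for some $\theta\in T_0$. These vectors form a set of dimension at least $n-2+\frac12$.
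\end{proof}

\section{Concluding Remarks}\label{s5}

We have determined, in every dimension and for every number of functional constraints, how large the set of exceptional orientations can be. When the right-hand sides are fixed, that set has codimension at least $1/2$, however many constraints there are. Outside it, the solution set is nearly convex for all translations at once. For $n\ge4$, one variable right-hand side can use up the remaining half dimension, and two can make the failure persist under all small rotations.

Our examples are built from Cantor sets. We do not know how much the bounds improve when the functions are assumed to be of class $C^r$ with $r>2$.

\end{document}
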